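\documentclass[11pt]{amsart}

\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bE}{\mathbf{E}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\title[Parallel algorithms for the LLL without slack]{Parallel algorithms for the symmetric and asymmetric Lov\'{a}sz Local Lemma without slack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The algorithm of Moser \& Tardos (2010) makes the Lov\'{a}sz Local Lemma (LLL) constructive for events determined by independent variables. The bounds for its parallel versions need the LLL criterion to hold with a slack factor $1+\epsilon$. The best such bound on an EREW PRAM, due to Haeupler \& Harris (2017), is roughly $\epsilon^{-1}\log^2 n$ time.

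We give randomized algorithms which need no slack in the symmetric and asymmetric criteria. Consider $m$ explicitly listed bad events on $n$ variables, where variables can be sampled and events evaluated in logarithmic parallel time. If each event depends on at most $\Delta\geq 2$ others and has probability at most $(\Delta-1)^{\Delta-1}/\Delta^{\Delta}$, we avoid all the events in $O(\log^2(mn))$ time on an EREW PRAM with $\poly(m,n)$ processors. Above this threshold a solution need not exist. Under the exact asymmetric criterion we use $O(\log^3(mng))$ time and $\poly(m,n,g)$ processors, where $1-1/g$ is the largest probability of an event. Alternatively, we use $O(\log^2(W'n))$ time and $\poly(W',n)$ processors, where $W'$ is the work parameter of Haeupler \& Harris.
\end{abstract}

\maketitle

\section{Introduction}
The Lov\'{a}sz Local Lemma (LLL) \cite{lll-orig} gives local conditions under which a family of bad events can be avoided simultaneously. We work in the variable setting. The probability space $\Omega$ consists of independent variables $X_1,\dots,X_n$. There is a family $\cB$ of $m$ bad events, and each $B\in\cB$ is determined by the variables in a non-empty set $S_B\subseteq[n]$. Events $A,B$ are \emph{dependent}, written $A\sim B$, if $S_A\cap S_B\neq\emptyset$. We put $\cN(B)=\{A: A\sim B\}$, so that $B\in\cN(B)$. A configuration of the variables \emph{avoids} $\cB$ if it makes every bad event false.

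Suppose that $P(B)\leq p$ and $|\cN(B)|\leq d$ for all $B$. The \emph{symmetric criterion} for the existence of such a configuration is $epd\leq 1$. Shearer \cite{shearer} found the exact threshold in terms of $\Delta=d-1\geq 2$, namely
$$
p_\Delta=\frac{(\Delta-1)^{\Delta-1}}{\Delta^\Delta}>\frac{1}{e\Delta}.
$$
When the probabilities or degrees vary, one uses the \emph{asymmetric criterion}: there is a function $x:\cB\to(0,1)$ with
\begin{equation}\label{asym}
P(B)\leq x(B)\prod_{A\in\cN(B)-B}(1-x(A))\qquad\text{for all }B\in\cB.
\end{equation}
Shearer also gave the best possible criterion for each fixed dependency graph, which we call the \emph{general Shearer criterion}.

Moser \& Tardos \cite{moser-tardos} proved that under (\ref{asym}) the following procedure stops after at most $\sum_B x(B)/(1-x(B))$ resamplings in expectation. Kolipaka \& Szegedy \cite{kolipaka} extended the analysis to the general Shearer criterion.

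\begin{algorithm}[H]
\begin{algorithmic}[1]
\State Sample every variable.
\While{the current configuration does not avoid $\cB$}
\State Pick any true $B\in\cB$ and give fresh values to the variables in $S_B$.
\EndWhile
\end{algorithmic}
\caption{The Resampling Algorithm}
\end{algorithm}

\subsection{Earlier parallel algorithms}
A criterion holds with \emph{$\epsilon$-slack} if it survives multiplying all probabilities by $1+\epsilon$. Moser \& Tardos parallelized their algorithm by resampling a maximal independent set (MIS) of true events in each round. With $\epsilon$-slack this takes roughly $\epsilon^{-1}\log^3(mn)$ time on an EREW PRAM. Chung, Pettie \& Su \cite{pettie} dispensed with the MIS under the stronger condition $epd^2\leq 1-\epsilon$.

The closest work to ours is that of Haeupler \& Harris \cite{hh}. They fix all the randomness in advance, list every history which could lead to a resampling, and select among these histories with one MIS computation. Under the general Shearer criterion with $\epsilon$-slack, their algorithm takes $\tilde O(\epsilon^{-1}\log n\log(W'n))$ time and $\poly(W',n,1/\epsilon)$ processors. The parameter $W'$ is defined in Section~\ref{sec:wd}. It is $O(m)$ under the symmetric criterion, but it can be exponential in general.

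Later work went in other directions. Harris gave parallel algorithms for the lopsided LLL \cite{harris-obl}, again with a factor $\epsilon^{-1}$, and deterministic algorithms under conditions such as $epd^{1+\epsilon}\leq 1$ \cite{harris-det}. In the distributed LOCAL model, Flin et al.\ \cite{flin} recently reached $\poly(\log\log m)$ rounds when $pd^{c}<1$ for a large constant $c$.

All of these bounds depend on slack. The criterion $epd\leq 1$ by itself guarantees only $\epsilon=\Theta(1/d)$, so for large $d$ the bound of \cite{hh} is polynomial rather than polylogarithmic. Chandrasekaran, Goyal \& Haeupler \cite[Section 6 of the arXiv version]{det-lll} noted that all known deterministic or parallel algorithms need slack, and left open whether it can be removed.

\subsection{Overview of the results}
We remove the slack for randomized parallel algorithms. Throughout the paper we make the following \emph{standard assumptions}, essentially as in \cite{hh}. The sets $S_B$ are given. On an EREW PRAM with $\poly(m,n)$ processors, $O(\log(mn))$ time suffices to sample a variable, and also to run a \emph{Bad-Event Checker}, which lists the true events of a given configuration. The events are otherwise arbitrary, and may involve any number of variables. We write \emph{whp} for probability at least $1-1/n$.

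\begin{theorem}\label{thm:sym}
Make the standard assumptions, and let $\Delta\geq 2$. Suppose that each bad event is dependent with at most $\Delta$ other bad events and has probability at most $p_\Delta$. Then an EREW PRAM algorithm finds a configuration avoiding $\cB$ whp, in $O(\log^2(mn))$ time and with $\poly(m,n)$ processors. The implied constants do not depend on $\Delta$.
\end{theorem}

This includes the criterion $epd\leq1$ for every $d\geq2$. The threshold cannot be raised, as we recall in Section~\ref{sec:limits}. Our other two results concern the asymmetric criterion. Neither algorithm needs to know the function $x$.

\begin{theorem}\label{thm:asym2}
Make the standard assumptions, and suppose that (\ref{asym}) holds. Then whp an EREW PRAM algorithm finds a configuration avoiding $\cB$ in $O(\log^2(W'n))$ time and with $\poly(W',n)$ processors.
\end{theorem}

\begin{theorem}\label{thm:asym3}
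Make the standard assumptions, suppose that (\ref{asym}) holds, and let $g=\max_B 1/(1-P(B))$. Then whp an EREW PRAM algorithm finds a configuration avoiding $\cB$ in $O(\log^3(mng))$ time and with $\poly(m,n,g)$ processors.
\end{theorem}

Some dependence on $g$ is necessary when events are accessed only through the Checker, since a single event of probability $1-1/g$ may require $\Omega(g)$ evaluations. The table compares the EREW bounds, omitting lower-order factors in the earlier ones.

\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Criterion & Reference & Time & Processors\\
\hline\hline
\multicolumn{4}{|c|}{Previous results}\\
\hline
$epd(1+\epsilon)\leq1$ & \cite{moser-tardos} & $\epsilon^{-1}\log^3(mn)$ & $\poly(m,n)$\\
$epd(1+\epsilon)\leq1$ & \cite{hh} & $\epsilon^{-1}\log n\log(mn)$ & $\poly(m,n)$\\
Shearer, $\epsilon$-slack & \cite{hh} & $\epsilon^{-1}\log n\log(W'n)$ & $\poly(W',n,1/\epsilon)$\\
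Shearer, $\epsilon$-slack & \cite{hh} & $\epsilon^{-1}\log^3(mn)$ & $\poly(m,n,1/\epsilon)$\\
\hline\hline
\multicolumn{4}{|c|}{This paper}\\
\hline
$p\leq p_\Delta$ & Theorem~\ref{thm:sym} & $\log^2(mn)$ & $\poly(m,n)$\\
(\ref{asym}), no slack & Theorem~\ref{thm:asym2} & $\log^2(W'n)$ & $\poly(W',n)$\\
(\ref{asym}), no slack & Theorem~\ref{thm:asym3} & $\log^3(mng)$ & $\poly(m,n,g)$\\
\hline
\end{tabular}
\end{center}

We do not remove the factor $\epsilon^{-1}$ for instances which satisfy only the general Shearer criterion. Also, the exponents in our processor bounds are large, and we have not tried to reduce them.

\subsection{Techniques and their origins}
Earlier analyses use slack to show that the history of each resampling, its \emph{witness DAG}, is shallow. We allow it to be polynomially deep. Our main observation, in Section~\ref{sec:trails}, is that whp it still has polynomial size \emph{after being unfolded into a tree}. The reason is that the branching process of \cite{moser-tardos} overcounts, and can pay for every branch of the unfolding separately. At the threshold $p_\Delta$, the same holds for the branches which never backtrack.

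Derivation trees of polynomial size can be evaluated in logarithmically many steps by combining partial derivations with holes. This idea goes back to Ruzzo \cite{ruzzo} and Ullman \& Van Gelder \cite{ullman}, and our way of cutting a tree is the one behind top trees \cite{toptrees}. In our setting there are exponentially many conceivable partial derivations. In Section~\ref{sec:alg} we index the randomness so that a hole has a short description, and show that only polynomially many partial derivations agree with the random values. Section~\ref{sec:adaptive} replaces $W'$ by $g$, using an adaptive algorithm which bears some resemblance to the Newton iteration on derivation trees of \cite{esparza}.

Witness DAGs, their merging, and the final MIS step are taken from \cite{hh}. The factorization in Proposition~\ref{prop:cut} is standard for heaps of pieces \cite{viennot}. The recursion in Proposition~\ref{prop:cavity} is the familiar one for the independence polynomial; see \cite{shearer,hsv}.

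\section{Witness DAGs and the resampling table}\label{sec:wd}

\subsection{Witness DAGs}
A \emph{witness DAG} (WD) is a finite acyclic digraph with nodes labeled by bad events, in which two distinct nodes are adjacent exactly when their labels are dependent. We write $u\prec v$ for an edge from $u$ to $v$. A node labeled $B$ \emph{involves} the variables in $S_B$. The nodes labeled $B$ are linearly ordered, and we give the $k^{\text{th}}$ of them the name $(B,k)$. The \emph{weight} $w(G)$ is the product, over the nodes of $G$, of the probabilities of their labels.

A \emph{prefix} of $G$ is an induced subgraph which is closed under taking in-neighbors, and $G(v)$ is the smallest prefix containing $v$. The \emph{product} $GH$ is the disjoint union of $G$ and $H$, with an edge from $u\in G$ to $v\in H$ whenever their labels are dependent. We identify an event with the one-node WD which it labels.

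Let $\Gamma(B)$ be the set of WDs which have a single sink, labeled $B$, and let $\Gamma=\bigcup_B\Gamma(B)$. Define
$$
\mu(B)=\sum_{\tau\in\Gamma(B)}w(\tau),\qquad \alpha(B)=\sum_{\tau\in\Gamma(B)}w(\tau-\text{sink}),\qquad W=\sum_B\mu(B),\qquad W'=\sum_B\alpha(B).
$$
The WDs which use only the label $B$ show that $\alpha(B)\geq1/(1-P(B))$. Hence $W'\geq\max(m,g,W)$.

\begin{proposition}\label{prop:cut}
Let $v_1,\dots,v_c$ be distinct nodes of a WD $G$, none of which has a path to an earlier one. Let $H_j=G(v_j)-\bigcup_{i<j}G(v_i)$ and $H'=G-\bigcup_{j}G(v_j)$. Then $v_j$ is the only sink of $H_j$, every sink of $H'$ is a sink of $G$, and $G=H_1\cdots H_cH'$.
\end{proposition}
\begin{proof}
Each union $G(v_1)\cup\dots\cup G(v_j)$ is a prefix, and no edge enters a prefix from outside. So a path from a node of $H_j$ to $v_j$ stays in $H_j$, no edge leaves $H'$, and every edge between two different parts goes from the earlier part to the later one.
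\end{proof}

We refer to this as \emph{cutting} $G$ at $v_1,\dots,v_c$.

\subsection{Compatibility with the table}
We will handle parts of WDs in which the nodes keep their original names.

\begin{definition}[Indexed WD, predecessor]
An \emph{indexed WD} is a WD whose nodes are distinct pairs $(B,k)$, with label $B$ and \emph{index} $k\geq1$, such that $(B,k)\prec(B,k')$ whenever both are present and $k<k'$. Ordinary WDs are the indexed WDs in which no index is skipped. The \emph{$A$-predecessor} of a node $v$ is the last node $u$ labeled $A$ with $u\prec v$, if there is one. Here $A$ may be the label of $v$.
\end{definition}

By acyclicity, for any distinct nodes $u=(A,k)$ and $v$,
\begin{equation}\label{eq:pred}
u\prec v\iff\text{$v$ has an $A$-predecessor of index at least $k$.}
\end{equation}
In particular, each in-neighbor of $v$ is reached from $v$ by repeatedly taking predecessors.

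Our \emph{resampling table} $R$ has an entry $R(0,i)$ for each $i\in[n]$, and an entry $R(v,i)$ for each pair $v=(B,k)$ and each $i\in S_B$. The entries are independent, and $R(\cdot,i)$ is distributed as $X_i$. The Resampling Algorithm starts from $R(0,\cdot)$, and the $k^{\text{th}}$ resampling of $B$ writes $R((B,k),\cdot)$. The tables of \cite{moser-tardos,hh} are instead indexed by the number of resamplings of each variable. The advantage of ours is that the values written by a node depend only on its name.

\begin{definition}[Soundness, compatibility]
Let $v=(B,k)$ be a node of an indexed WD $G$. For each $i\in S_B$, the node $v$ \emph{reads} $R(u,i)$, where $u$ is the last node involving $i$ with $u\prec v$; if there is no such node, it reads $R(0,i)$. We call $v$ \emph{true} if $B$ holds on the values it reads. We call $v$ \emph{sound} if it is true and, in addition, $k=1$ or $(B,k-1)\in G$.

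We say that $G$ is \emph{compatible} if all its nodes are sound, and we let $\Gamma^R$ be the set of compatible members of $\Gamma$.
\end{definition}

For a WD $G$, define the configuration $X_G$ by $X_G(i)=R(u,i)$, where $u$ is the last node of $G$ involving $i$, and by $X_G(i)=R(0,i)$ if there is none.

\begin{proposition}\label{prop:basic}
\leavevmode
\begin{enumerate}
\item Given $R$, the soundness of a node depends only on its name and the names of its predecessors.
\item For a fixed indexed WD $G$ and a set $Z$ of its nodes, all nodes outside $Z$ are true with probability $w(G-Z)$. In particular, $\bE|\Gamma^R|=W$.
\item If $G$ is compatible then so are its prefixes, and $|G|\leq|\Gamma^R|$.
\item $GB$ is compatible iff $G$ is compatible and $B$ is true on $X_G$.
\end{enumerate}
\end{proposition}
\begin{proof}
Any node from which $v=(B,k)$ reads is a predecessor of $v$, and so is $(B,k-1)$ if it is present. The relative order of two predecessors which involve a common variable determines which of them is read, so in (1), and wherever we apply it, the predecessors are understood to come with the edges among them. This gives (1). The nodes involving a given variable are linearly ordered, so no entry of $R$ is read twice. This gives (2). A node has the same predecessors in $G$ as in any prefix containing it, and the prefixes $G(v)$ are distinct members of $\Gamma$. This gives (3). Finally, the new node of $GB$ reads the values of $X_G$, which gives (4).
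\end{proof}

By part (4), the compatible WDs are exactly the records of partial executions of the Resampling Algorithm on $R$.

\subsection{Merging WDs}
Two WDs are \emph{consistent} if, for every variable $i$, the label sequence of the nodes involving $i$ in one of them is an initial segment of the corresponding sequence in the other. The next two results are from \cite{hh}. We include proofs because our table is different.

\begin{proposition}[\cite{hh}]\label{prop:merge}
Any two prefixes of a WD are consistent. If $G_1,\dots,G_\ell$ are pairwise consistent, then their union $G$, with nodes identified by name, is a WD having each $G_j$ as a prefix. If every $G_j$ is compatible, so is $G$.
\end{proposition}
\begin{proof}
The first claim is immediate. For the second, suppose that $u\prec v$ in $G_h$ and that $v\in G_j$. Comparing the sequences of a variable shared by $u$ and $v$ shows that $u\prec v$ in $G_j$ as well. So every edge of $G$ which enters a node of $G_j$ lies in $G_j$, and in particular $G$ is acyclic. Two nodes of $G$ involving $i$ both lie in the $G_j$ with the longest sequence for $i$, so they are adjacent. The last claim follows from Proposition~\ref{prop:basic}(1).
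\end{proof}

\begin{proposition}[\cite{hh}]\label{prop:final}
If $G$ is the union of a maximal pairwise consistent subset $\mathcal I$ of $\Gamma^R$, then $X_G$ avoids $\cB$.
\end{proposition}
\begin{proof}
Suppose that $B$ is true on $X_G$, and let $v$ be the new node of the compatible WD $H=GB$. Then $H(v)\in\Gamma^R$. It is consistent with each member of $\mathcal I$, as they are all prefixes of $H$. It is not in $\mathcal I$, as $v\notin G$. This contradicts maximality.
\end{proof}

A maximal pairwise consistent subset is an MIS in the graph of inconsistent pairs. Luby's deterministic algorithm \cite{luby} finds an MIS of an $M$-vertex graph in $O(\log^2M)$ time on an EREW PRAM with $\poly(M)$ processors.

\section{Counting trails in witness DAGs}\label{sec:trails}

\begin{definition}[Trail]
A \emph{trail} of $\tau\in\Gamma$ is a sequence of nodes $\gamma=(v_0,\dots,v_t)$, with $t\geq0$, in which $v_0$ is the sink and each $v_{j+1}$ is a predecessor of $v_j$. It is \emph{reduced} if its labels $B_0,\dots,B_t$ satisfy $B_{j+1}\neq B_j$ and $B_{j+2}\neq B_j$ wherever these are defined. We let $T(\tau)$ be the number of trails of $\tau$, and $T'(\tau)$ the number of reduced trails.
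\end{definition}

Both numbers can be exponential in $|\tau|$. We will show that such WDs carry little weight.

\begin{proposition}\label{prop:blocks}
A pair $(\tau,\gamma)$, where $\gamma$ is a trail of $\tau$ with labels $B_0,\dots,B_t$, can be encoded injectively by a sequence $H_0,\dots,H_t$ such that $H_j\in\Gamma(B_j)$, $\tau=H_t\cdots H_0$, and for $j<t$ no non-sink node of $H_j$ is labeled $B_{j+1}$.
\end{proposition}
\begin{proof}
Cut $\tau$ at $v_t,\dots,v_0$. This gives $H_t=\tau(v_t)$ and $H_j=\tau(v_j)-\tau(v_{j+1})$ for $j<t$. The product recovers $\tau$, and the sinks of the factors recover $\gamma$. If a node $u\neq v_j$ of $\tau(v_j)$ is labeled $B_{j+1}$, then $u$ is adjacent to $v_j$, and so $u\prec v_j$. Since $v_{j+1}$ is the last such node, $u\in\tau(v_{j+1})$.
\end{proof}

\subsection{The asymmetric criterion}
Following \cite{moser-tardos}, a \emph{proper tree} is a finite rooted tree labeled by bad events, in which the children of a node labeled $B$ have distinct labels from $\cN(B)$. Its weight is the product of the probabilities of its labels. Let $y(B)$ be the total weight of the proper trees whose root is labeled $B$.

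\begin{proposition}\label{prop:y}
If (\ref{asym}) holds, then $y(B)\leq 3/(1-P(B))$ for all $B\in\cB$.
\end{proposition}
\begin{proof}
For $z:\cB\to[0,\infty)$, put $\Phi(z)(B)=P(B)\prod_{A\in\cN(B)}(1+z(A))$. The proper trees with at most $h$ levels have total weights $\Phi^h(0)$. Since $\Phi$ is monotone, $y\leq z$ whenever $\Phi(z)\leq z$. By (\ref{asym}) this applies to $z=x/(1-x)$. So $y$ is finite and $\Phi(y)=y$.

Suppose that the claim fails at $B$, and let $\delta=1/(1+y(B))$. Then $P(B)\leq1-3\delta$. Define $z(B)=(y(B)-1)/2\geq0$, define $z(A)=y(A)/2$ for $A\in\cN(B)-B$, and let $z=y$ elsewhere. We show that $\Phi(z)\leq z$, which is a contradiction since $z(B)<y(B)$.

Outside $\cN(B)$ the inequality follows from $z\leq y$. For $A\in\cN(B)-B$, the factor $1+z(B)$ is half of $1+y(B)$, so $\Phi(z)(A)\leq y(A)/2$. It remains to consider $B$ itself. The function
$$
f(\lambda)=P(B)\prod_{A\in\cN(B)-B}(1+\lambda y(A))
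$$
is convex on $[0,1]$, and $\Phi(y)=y$ gives $f(1)=1-\delta$. Therefore
$$
f(1/2)\leq\frac{P(B)+1-\delta}{2}\leq1-2\delta=\frac{z(B)}{1+z(B)},
$$
which says that $\Phi(z)(B)\leq z(B)$.
\end{proof}

\begin{lemma}\label{lem:asym}
If (\ref{asym}) holds, then $W\leq3mg$, and for every integer $K\geq1$ we have
$$
\sum_{\tau\in\Gamma,\ |\tau|\leq K}w(\tau)\,T(\tau)\leq3mgK.
$$
\end{lemma}
\begin{proof}
For $H\in\Gamma$, let the depth of a node be the length of a longest path from it to the sink. Every edge goes from a greater depth to a smaller one, so nodes of equal depth have distinct labels. Make each non-sink node a child of an out-neighbor whose depth is one less, breaking ties by a fixed order on $\cB$. This gives a proper tree $\theta(H)$ of weight $w(H)$. It records the label and depth of every node, so it determines $H$. Hence $\mu(B)\leq y(B)\leq3g$.

Now take a pair $(\tau,\gamma)$, encoded as $H_0,\dots,H_t$ by Proposition~\ref{prop:blocks}. For each $j<t$, attach the root of $\theta(H_{j+1})$ as an extra child of the root of $\theta(H_j)$. The result is a proper tree, because $B_{j+1}\sim B_j$ and no other child of that root is labeled $B_{j+1}$. It has $|\tau|$ nodes and weight $w(\tau)$. Mark the root of $\theta(H_t)$.

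Deleting the edges on the path from the root to the mark recovers the trees $\theta(H_j)$, and hence $(\tau,\gamma)$. So this map from pairs to marked proper trees is injective. A tree with at most $K$ nodes can be marked in at most $K$ ways, and so the sum is at most $K\sum_By(B)\leq3mgK$.
\end{proof}

\subsection{The symmetric threshold}
In this subsection we assume that $|\cN(B)|\leq\Delta+1$ and $P(B)\leq p_\Delta$ for all $B$. For $U\subseteq\cB$ and $B\notin U$, let $a(U,B)$ be the total weight of the WDs, including the empty one, whose labels lie in $U$ and whose sink labels lie in $\cN(B)$. The members of $\Gamma(B)$ whose non-sink labels lie in $U$ then have total weight $P(B)a(U,B)$.

\begin{proposition}\label{prop:cavity}
We have $a(U,B)\leq f^{|U\cap\cN(B)|}$, where $f=\Delta/(\Delta-1)$. If $\Delta=2$, then $f$ can be replaced by $f_{|U|}$, where $f_u=2(u+1)/(u+2)$.
\end{proposition}
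\begin{proof}
We use induction on $|U|$. If $U\cap\cN(B)=\emptyset$ then $a(U,B)=1$. Otherwise choose $A\in U\cap\cN(B)$. Cutting a WD at all its nodes labeled $A$ shows that
$$
a(U,B)\leq a(U-A,B)\sum_{k\geq0}\bigl(P(A)\,a(U-A,A)\bigr)^k.
$$
Both $A$ and $B$ lie in $\cN(A)$ and outside $U-A$, so $|(U-A)\cap\cN(A)|\leq\Delta-1$. By induction, the ratio of the geometric series is at most $p_\Delta f^{\Delta-1}=1/\Delta$, and its sum is at most $f$. For $\Delta=2$ and $|U|=u$, the ratio is at most $f_{u-1}/4=u/(2u+2)$, and the sum is at most $f_u$. Since $f_{u-1}\leq f_u$, applying the induction hypothesis to $a(U-A,B)$ finishes both cases.
\end{proof}

\begin{lemma}\label{lem:sym}
If $\Delta=2$, then $W\leq m^2$. If $\Delta\geq3$, then the following hold.
\begin{enumerate}
\item The members of $\Gamma(B)$ with exactly $k$ nodes labeled $B$ have total weight at most $2^{-k}$.
\item $\mu(B)\leq1$ and $\alpha(B)\leq7$ for all $B\in\cB$.
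\item $\sum_{\tau\in\Gamma,\,|\tau|\leq K}w(\tau)\,T'(\tau)\leq2mK$ for every integer $K\geq1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $q=P(B)a(\cB-B,B)$. Cutting at the nodes labeled $B$ shows that the weight in (1) is at most $q^k$, and that $\alpha(B)\leq a(\cB-B,B)\sum_{k\geq0}q^k$.

If $\Delta=2$, then $q\leq f_{m-1}^2/4\leq m/(m+1)$, and so $\mu(B)\leq m$. If $\Delta\geq3$, then $a(\cB-B,B)\leq f^\Delta\leq27/8$ and $q\leq1/(\Delta-1)\leq1/2$. This gives (1) and (2).

For (3), let $A\in\cN(B)-B$. Proposition~\ref{prop:cavity} gives $P(B)a(\cB-A-B,B)\leq1/\Delta$. By the same cutting, the members of $\Gamma(B)$ with no node labeled $A$ have total weight at most $\sum_{k\geq1}\Delta^{-k}=1/(\Delta-1)$.

Now fix the labels $B_0,\dots,B_t$ of a reduced trail. In Proposition~\ref{prop:blocks}, each $H_j$ with $j<t$ has no node labeled $B_{j+1}$. So the pairs $(\tau,\gamma)$ with these labels have total weight at most $(\Delta-1)^{-t}\mu(B_t)\leq(\Delta-1)^{-t}$. There are at most $m\Delta(\Delta-1)^{t-1}$ such label sequences. Thus each value of $t$ contributes at most $m\Delta/(\Delta-1)\leq2m$, and $|\tau|\leq K$ forces $0\leq t<K$.
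\end{proof}

\subsection{Tree covers}
The following notion lets one algorithm use both kinds of trails. An \emph{$s$-run} is a non-empty set $\{(B,k):k_1\leq k\leq k_2\}$ with at most $s$ elements. Its \emph{head} is $(B,k_2)$.

\begin{definition}[Cover]
An \emph{$s$-cover} of $\tau\in\Gamma$ is a finite rooted tree $\cT$, with an $s$-run $\beta(\sigma)$ of nodes of $\tau$ assigned to each vertex $\sigma$, such that:
\begin{enumerate}
\item[(C1)] the head of the run at the root is the sink of $\tau$;
\item[(C2)] if $\sigma'$ is a child of $\sigma$, then $\tau$ has an edge from the head of $\beta(\sigma')$ to the head of $\beta(\sigma)$;
\item[(C3)] each predecessor of a node of $\beta(\sigma)$ lies in the run of $\sigma$ or of a neighbor of $\sigma$.
\end{enumerate}
\end{definition}

The runs may overlap. By (C1), (C3) and (\ref{eq:pred}), their union contains every node of $\tau$.

\begin{proposition}\label{prop:cover}
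Every $\tau\in\Gamma$ has a $1$-cover with $T(\tau)$ vertices. If no label occurs more than $s$ times in $\tau$, then $\tau$ has an $s$-cover with $T'(\tau)$ vertices.
\end{proposition}
\begin{proof}
For the first claim, take the trails as vertices. The parent of $\gamma=(v_0,\dots,v_t)$ is $(v_0,\dots,v_{t-1})$, and $\beta(\gamma)=\{v_t\}$. The three conditions are immediate.

For the second claim, keep only the reduced trails, and let $\beta(\gamma)$ consist of $v_t$ and all earlier nodes with its label $B_t$. Only (C3) needs proof. Let $u$ be a predecessor of a node of $\beta(\gamma)$, and let $A$ be the label of $u$. Then $u\prec v_t$ by acyclicity. If $A=B_t$, then $u\in\beta(\gamma)$. If $t\geq1$ and $A=B_{t-1}$, then $u\prec v_t\prec v_{t-1}$ shows that $u$ lies in the run of the parent of $\gamma$. In every other case, the $A$-predecessor of $v_t$ extends $\gamma$ to a reduced trail, and the run of this trail contains $u$.
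\end{proof}

\section{A parallel algorithm without slack}\label{sec:alg}
In this section we list $\Gamma^R$ in a number of iterations which is logarithmic in the size of the covers. Fix integers $K,s\geq1$, and let $\cU=\cB\times[K]$. All nodes in this section belong to $\cU$.

\subsection{Fragments}
A subset of $\cU$ is \emph{$c$-small} if it lies in a union of $c$ $s$-runs. An ordering of it is \emph{admissible} if nodes with the same label appear by increasing index. There are at most $(mK2^s)^c$ sets which are $c$-small. Each has at most $c^{cs}$ admissible orderings, since such an ordering is determined by its sequence of labels.

\begin{definition}[Fragment]
A \emph{fragment} is an indexed WD which has a single sink and whose set of unsound nodes is $3$-small.
\end{definition}

\begin{proposition}\label{prop:fragcount}
Let $\alpha=\max_B\alpha(B)$. The expected number of fragments is at most
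$$
(mK)^3(6\alpha)^{3s}(1+W).
$$
\end{proposition}
\begin{proof}
Fix a $3$-small set $Z$. Let $\mathcal G$ be the set of single-sink indexed WDs $G\supseteq Z$ in which each node $(B,k)\notin Z$ has $k=1$ or $(B,k-1)\in G$. By Proposition~\ref{prop:basic}(2), the expected number of fragments whose set of unsound nodes is $Z$ is at most $\sum_{G\in\mathcal G}w(G-Z)$.

Given $G\in\mathcal G$, list $Z$ as $z_1,\dots,z_c$ according to a topological order of $G$. This ordering is admissible. Cutting at these nodes gives $G=H_1\cdots H_cH'$, where $H'$ is empty or has a single sink, and
$$
w(G-Z)=w(H')\prod_{j=1}^cw(H_j-z_j).
$$
The ordering of $Z$ and the factors, with their indices forgotten, determine $G$. Indeed, the product gives the labeled digraph, and the sink of $H_j$ is $z_j$. Any other node has index $1$ if it is the first with its label, and otherwise its index is one more than that of the previous node with its label.

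Since $c\leq3s$ and $\alpha\geq1$, it follows that $\sum_{G\in\mathcal G}w(G-Z)\leq3^{3s}\alpha^{3s}(1+W)$. Now sum over the at most $(mK2^s)^3$ choices of $Z$.
\end{proof}

\subsection{Joining two fragments}
To unite two fragments we must orient the edges between them, and we must test acyclicity in logarithmic time. For the second purpose, every fragment is stored together with its reachability relation.

Let $G_1,G_2$ be fragments, and let $Z$ be a $6$-small set with an admissible ordering. The \emph{home} of a node is $G_1$ if the node lies in $G_1$, and is $G_2$ otherwise. We build a digraph $G$ on the union of the two node sets, and test it, as follows.
\begin{enumerate}
\item[(J1)] Consider two distinct nodes with dependent labels. If both lie in $Z$, orient their edge by the ordering of $Z$. Otherwise choose, by a fixed rule, one of them $v\notin Z$, and let $u=(A,k)$ be the other. Put $u\prec v$ if, in its home, $v$ has an $A$-predecessor of index at least $k$. Put $v\prec u$ if not.
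\item[(J2)] Discard $G$ unless $G_1$ and $G_2$ are induced subgraphs of it.
\item[(J3)] Let $Q$ be the union of the edge relation of $G$ and the reachability relations of $G_1$ and $G_2$. Compute $Q^*=Q\cup Q^2\cup\dots\cup Q^{40}$. Discard $G$ unless $Q^*$ is transitive and irreflexive.
\item[(J4)] Discard $G$ unless it is a fragment.
\end{enumerate}
If $G$ passes (J2) and (J3), then it is acyclic and $Q^*$ is its reachability relation. So (J4) only needs to check the order of the indices, the number of sinks, and the set of unsound nodes. Any $G$ which survives, for some $Z$ and some ordering, is called a \emph{join} of $G_1$ and $G_2$.

Now let $\tau\in\Gamma^R$. For a set $V$ of its nodes, let $\tau|V$ be the induced indexed WD, and let $\partial V$ be the set of nodes of $V$ which have a predecessor in $\tau$ outside $V$. Call $V$ \emph{good} if $\tau|V$ has a single sink and $\partial V$ is $3$-small. In that case $\tau|V$ is a fragment, since the nodes of $V-\partial V$ remain sound by Proposition~\ref{prop:basic}(1).

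\begin{proposition}\label{prop:join}
If $V_1$, $V_2$ and $V=V_1\cup V_2$ are good, then $\tau|V$ is a join of $\tau|V_1$ and $\tau|V_2$.
\end{proposition}
\begin{proof}
Take $Z=\partial V_1\cup\partial V_2$, ordered by a topological order of $\tau$. A node $v\notin Z$ has the same predecessors in its home as in $\tau$. By (\ref{eq:pred}), step (J1) therefore produces $G=\tau|V$. This passes (J2) and (J4). It remains to show that $Q^*$ contains every pair which is joined by a path in $G$.

Let $L$ be the set of labels of $Z$, so that $|L|\leq6$. Suppose that $u\prec v$, that $v\in V_j$, and that neither node has its label in $L$. We claim that $u\in V_j$. Let $A$ be the label of $u$. Then $u$ is reached from $v$ by repeatedly taking $A$-predecessors in $\tau$. Neither $v$ nor any node labeled $A$ lies in $\partial V_j$, so each of these steps stays in $V_j$. This proves the claim.

Consider a shortest path between two nodes of $G$. Two of its nodes with the same label are adjacent in $G$, and so they must be consecutive. Hence at most $12$ of its nodes have labels in $L$, and removing them leaves at most $13$ subpaths. By the claim, each subpath lies entirely in a set $V_j$ which contains its last node, and so it can be shortened to at most one step of $Q$. The resulting $Q$-path has at most $12+2\cdot13$ nodes, and thus fewer than $40$ steps.
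\end{proof}

\subsection{Enumerating the compatible WDs}
A single-sink indexed WD on a $2$-small set is automatically a fragment. It uses either one label or two dependent labels, so it is a linear order given by an admissible ordering. These WDs are the starting point of our algorithm.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\State Sample $R(0,\cdot)$, and $R(v,\cdot)$ for all $v\in\cU$.
\State Let $F_0$ be the set of single-sink indexed WDs whose node set is $2$-small.
\For{$j=1,\dots,r$}
\State Let $F_j$ consist of $F_{j-1}$ and all joins of two members of $F_{j-1}$.
\EndFor
\State Find a maximal pairwise consistent set of compatible members of $F_r$.
\State Output $X_G$, where $G$ is the union of this set.
\end{algorithmic}
\caption{Assembling witness DAGs from fragments}\label{alg:frag}
\end{algorithm}

\begin{lemma}\label{lem:rounds}
Suppose that $\tau\in\Gamma^R$ has at most $K$ nodes and has an $s$-cover with at most $M$ vertices. Then $\tau\in F_r$ for $r=3\lceil\log_{3/2}M\rceil$.
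\end{lemma}
\begin{proof}
Let $\cT$ be the cover. For a subtree $\cS$ of $\cT$, let $V(\cS)$ be the union of its runs. A \emph{boundary vertex} of $\cS$ is a vertex of $\cS$ with a neighbor outside $\cS$. If $\cS$ has at most three boundary vertices, then $V(\cS)$ is good. Indeed, by (C2) every node of $V(\cS)$ has a path within $V(\cS)$ to the head of the run at the top vertex of $\cS$. By (C3), the set $\partial V(\cS)$ lies in the runs of the boundary vertices.

We prove by induction on $j$ that $\tau|V(\cS)\in F_{3j}$ whenever $\cS$ has at most two boundary vertices and at most $(3/2)^j$ edges. The lemma is the case $\cS=\cT$. If $\cS$ has at most one edge, then $\tau|V(\cS)\in F_0$.

Suppose that $\cS$ has $\ell\geq2$ edges. Each branch at a centroid of $\cS$ has at most $\lfloor(\ell+1)/2\rfloor\leq2\ell/3$ edges. Collect branches in decreasing order of size until they hold at least $\ell/3$ edges. This splits $\cS$ into subtrees $\cS_1,\cS_2$ which share only the centroid and have at most $2\ell/3$ edges each. Both have at most three boundary vertices. By Proposition~\ref{prop:join}, it suffices to show that $\tau|V(\cS_h)\in F_{3j-1}$ for $h=1,2$.

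If $\cS_h$ has at most two boundary vertices, this follows by induction. Otherwise let $\rho$ be the median of its three boundary vertices, so that each component of $\cS_h-\rho$ contains at most one of them. Group the branches at $\rho$ into at most three subtrees, each containing at most one boundary vertex of $\cS_h$ other than $\rho$. These subtrees have at most two boundary vertices each, so by induction their fragments lie in $F_{3j-3}$. The union of any two of them has at most three boundary vertices, and so does $\cS_h$. Hence at most two applications of Proposition~\ref{prop:join} give $\tau|V(\cS_h)\in F_{3j-1}$.
\end{proof}

\begin{proposition}\label{prop:impl}
Let $N\geq mn$, $K=N^2$, $s=O(\log N)$ and $r=3\lceil\log_{3/2}N^5\rceil$. Suppose that $R$ has the following properties:
\begin{enumerate}
\item[(A1)] $|\Gamma^R|\leq K$;
\item[(A2)] every $\tau\in\Gamma^R$ has an $s$-cover with at most $N^5$ vertices;
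\item[(A3)] the number of fragments is $N^{O(1)}$.
\end{enumerate}
Then Algorithm~\ref{alg:frag} outputs a configuration avoiding $\cB$, in $O(\log^2N)$ time on an EREW PRAM with $N^{O(1)}$ processors.
\end{proposition}
\begin{proof}
By (A1) and Proposition~\ref{prop:basic}(3), every member of $\Gamma^R$ has at most $K$ nodes. By Lemma~\ref{lem:rounds}, the compatible members of $F_r$ are exactly those of $\Gamma^R$. So the output is correct by Proposition~\ref{prop:final}.

Each $F_j$ consists of fragments, so it has $N^{O(1)}$ members, each with at most $mK$ nodes. There are $N^{O(1)}$ admissibly ordered $6$-small sets. An iteration copies its data and runs (J1)--(J4) for all choices in parallel. These steps need a constant number of Boolean matrix products, comparisons and searches, and one parallel round of calls to the Checker. To test whether a set is $3$-small we try all triples of runs. Duplicates are then removed by comparing all pairs and compacting the list. All this takes $O(\log N)$ time, as does the construction of $F_0$. There are $O(\log N)$ iterations, and they are followed by one MIS computation on at most $K$ vertices.
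\end{proof}

\subsection{Proofs of Theorems~\ref{thm:sym} and \ref{thm:asym2}}

\begin{proof}[Proof of Theorem~\ref{thm:asym2}]
Take an integer $N\geq10nW'$, and let $s=1$. By Markov's inequality, each of the following has probability at most $1/N$:
\begin{itemize}
\item $|\Gamma^R|>K$, since $W\leq N$;
\item some $\tau\in\Gamma^R$ with $|\tau|\leq K$ has $T(\tau)>N^5$, by Lemma~\ref{lem:asym} and the bound $3mgK\leq N^4$;
\item there are more than $N(mK)^3(6W')^3(1+W)$ fragments, by Proposition~\ref{prop:fragcount}.
\end{itemize}
If none of these occurs, then (A1)--(A3) hold, where (A2) comes from Proposition~\ref{prop:cover}. Now apply Proposition~\ref{prop:impl}.

If no bound on $W'$ is known, start with $N=10mn$ and square $N$ repeatedly. Abort any run which exceeds its resource bounds, and test each output with the Checker. The first value with $N\geq10nW'$ is at most $(10nW')^2$, and the running times form a geometric series.
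\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Let $N=10mn$ and $K=N^2$. First suppose that $\Delta\geq3$, and let $s=\lceil2\log_2N\rceil$. If a label $B$ occurs more than $s$ times in a member of $\Gamma^R$, then the prefix at $(B,s+1)$ is a compatible member of $\Gamma(B)$ with exactly $s+1$ nodes labeled $B$. So by Lemma~\ref{lem:sym} and Proposition~\ref{prop:fragcount}, each of the following has probability at most $1/N$:
\begin{itemize}
\item $|\Gamma^R|>K$;
\item some label occurs more than $s$ times in a member of $\Gamma^R$;
\item some $\tau\in\Gamma^R$ with $|\tau|\leq K$ has $T'(\tau)>N^5$;
\item there are more than $N(mK)^3\,42^{3s}(1+m)=N^{O(1)}$ fragments.
\end{itemize}
If none of these occurs, we conclude by Propositions~\ref{prop:cover} and \ref{prop:impl}.

For $\Delta=2$ we use dynamic programming instead. Since $W\leq m^2$, whp $|\Gamma^R|\leq K$. The Resampling Algorithm on $R$ then ends with a WD $G$ of at most $K$ nodes, such that $X_G$ avoids $\cB$. Group the variables of $S_B$ according to the set of events which involve them. There are at most four groups, and on each group $X_G$ agrees with $R(0,\cdot)$ or with $R(u,\cdot)$ for a single $u\in\cN(B)\times[K]$. This gives a list of at most $(3K+1)^4$ candidate assignments to $S_B$. Delete those on which $B$ is true.

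It remains to choose one candidate for each event so that dependent events agree on their shared variables; $X_G$ shows that this is possible. Each component of the dependency graph is a path or a cycle. For an interval of a component, and for each pair of candidates at its two ends, store one valid choice for the whole interval if there is one. The tables of two adjacent intervals can be combined in $O(\log N)$ time with $N^{O(1)}$ processors, and $O(\log m)$ levels of combination cover the component. For a cycle, we finish by selecting an entry whose two ends agree.
\end{proof}

\subsection{Limits of the result}\label{sec:limits}
The threshold in Theorem~\ref{thm:sym} is optimal, because Shearer's tree example \cite{shearer} can be realized with variables. Let $p>p_\Delta$, and define $q_0=p$ and $q_{j+1}=p/(1-q_j)^{\Delta-1}$ as long as $q_j<1$. Since $q(1-q)^{\Delta-1}\leq p_\Delta$ on $[0,1]$, we have $q_{j+1}\geq(p/p_\Delta)q_j$. So there is a first $h$ with $q_h\geq1$.

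Take the complete $(\Delta-1)$-ary tree of height $h$. Give each vertex of height $j$ a bit which equals $1$ with probability $\min(q_j,1)$. The bad event of a vertex is that its bit is $1$ while the bits of all its children are $0$. These events have probability at most $p$, and each is dependent with at most $\Delta$ others. Avoiding them forces every bit to be $0$, from the leaves upward, but the bit at the root is always $1$.

Algorithm~\ref{alg:frag} can also be run under the general Shearer criterion. There we know only the trivial bound $T(\tau)\leq2^{|\tau|}$, which gives a number of iterations linear in $|\tau|$, as in \cite{hh}. We do not know whether the general Shearer criterion with inverse-polynomial slack admits an RNC algorithm.

\section{An adaptive algorithm for the asymmetric criterion}\label{sec:adaptive}
When $W'$ is exponential, there may be too many fragments to list. To prove Theorem~\ref{thm:asym3}, we commit to part of an execution in each stage, and look ahead only along paths.

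\begin{definition}[Chain]
A non-empty sequence of events $B_1,\dots,B_\ell$ is \emph{simple} if, for each $j\geq2$, we have $B_{j-1}\sim B_j$, and every $B_i$ with $i<j$ and $B_i\sim B_j$ equals $B_{j-1}$. A \emph{chain over} a compatible WD $G$ is a compatible WD of the form $GB_1\cdots B_\ell$, where the sequence $B_1,\dots,B_\ell$ is simple.
\end{definition}

Equivalently, the sequence is simple if each appended node after the first has exactly one predecessor outside $G$, namely the node appended just before it.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\State Sample $R$, and let $G$ be the empty WD.
\While{$X_G$ does not avoid $\cB$}
\State List all chains over $G$.
\State Select a maximal pairwise consistent set of them, and replace $G$ by its union.
\EndWhile
\end{algorithmic}
\caption{Resampling along chains}\label{alg:chain}
\end{algorithm}

We call an iteration of the loop a \emph{stage}. A true event gives a chain of length one, so every stage adds nodes. By Proposition~\ref{prop:merge}, the new WD is compatible and has the old one as a prefix.

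\subsection{The number of stages}
\begin{proposition}\label{prop:stages}
If a node $v$ is added to $G$ in stage $j$, then $T(G(v))\geq2^{j-1}$.
\end{proposition}
\begin{proof}
Let $G$ and $G'$ be the WDs before and after some stage. Let $B$ be true on $X_{G'}$, and let $v$ be the new node of $G'B$. We claim that $v$ has at least two predecessors in $G'-G$.

Suppose not. If it has none, let $H=G$. If it has exactly one, say $u$, then $u$ lies in a selected chain; let $H$ be this chain, truncated after $u$. In both cases $H$ is a prefix of $G'$ which contains all predecessors of $v$, and hence all its in-neighbors. So $HB$ is a prefix of $G'B$, and in particular it is compatible. By the choice of $H$, it is a chain over $G$. It is consistent with all the selected chains, as they too are prefixes of $G'B$. It was not selected, as $v\notin G'$. This contradicts maximality and proves the claim.

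The number of trails starting at a node is one more than the sum of the corresponding numbers for its predecessors. By the claim, the first node of a chain in stage $j+1$ has two predecessors which were added in stage $j$. Each later node of the chain has the previous one as a predecessor. The proposition follows by induction on $j$.
\end{proof}

\subsection{Listing the chains}
We list the chains by doubling, for which we need their middle parts. Again let $\cU=\cB\times[K]$. A \emph{segment over} a compatible WD $G$ is a sequence of distinct pairs $v_1,\dots,v_\ell\in\cU$ outside $G$, with a simple sequence of labels, such that appending them in order to $G$ gives an indexed WD in which $v_2,\dots,v_\ell$ are sound. The chains with nodes in $\cU$ correspond to the segments in which $v_1$ is sound as well.

For $j\geq2$, the predecessors of $v_j$ are $v_{j-1}$ and, for each other dependent label, the last node of $G$ with that label. So by Proposition~\ref{prop:basic}(1), a contiguous part of a segment is again a segment.

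The WD $G$ built by the algorithm depends on all of $R$. We therefore need a bound which holds for all $G$ simultaneously.

\begin{proposition}\label{prop:segments}
There is a random variable $Y\geq0$, depending only on $R$ and with $\bE Y\leq(mK)^2W$, such that every compatible WD has at most $mK^2+KY$ segments over it.
\end{proposition}
\begin{proof}
Consider triples $(\tau,u,z)$, where $\tau\in\Gamma$ and $u,z\in\cU$ satisfy $u\in\tau$ and $z\notin\tau$. Change the reading rule so that $u$ reads $R(z,i)$ for each variable $i$ which it shares with $z$. Say that the triple \emph{holds} if all nodes of $\tau$ are true under this rule. Since $z\notin\tau$, it is still the case that no entry is read twice, so the triple holds with probability $w(\tau)$. Let $Y$ be the number of triples which hold. Then $\bE Y\leq(mK)^2W$.

We next describe the simple sequences. Suppose that $B_j$ repeats an earlier label. That label is dependent with $B_j$, so $B_j=B_{j-1}$. If $j\geq3$, then $B_{j-2}\sim B_{j-1}=B_j$ forces $B_{j-2}=B_{j-1}$, and by induction $B_1=\dots=B_j$. So a simple sequence has the form $A,\dots,A,C_1,\dots,C_t$, where $t\geq0$ and $A,C_1,\dots,C_t$ are distinct. Moreover $A\not\sim C_j$ for $j\geq2$.

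Fix a compatible $G$ and a segment over it. By soundness, the nodes labeled $A$ in the segment have consecutive indices. So at most $mK^2$ segments have $t=0$. If $t\geq1$, let $z$ be the last node labeled $A$, and let $u_1,\dots,u_t$ be the remaining nodes. By soundness, they have the same names as the new nodes of the ordinary WD $H=GC_1\cdots C_t$. Let $\tau=H(u_t)$. It contains all of $u_1,\dots,u_t$, and it does not contain $z$.

The triple $(\tau,u_1,z)$ holds. Indeed, the nodes of $\tau$ which lie in $G$ are true because $G$ is compatible. The nodes $u_2,\dots,u_t$ read the same entries as in the segment, and so does $u_1$ under the changed rule. Given $G$, the triple determines $z$, and it determines $u_1,\dots,u_t$ as the path formed by the nodes of $\tau$ outside $G$. Only the number of nodes labeled $A$ remains to be specified, so at most $K$ segments give the same triple.
\end{proof}

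\begin{proof}[Proof of Theorem~\ref{thm:asym3}]
Take an integer $N\geq10mng$, found if necessary by repeated squaring as before, and let $K=N^2$. By Lemma~\ref{lem:asym} we have $W\leq3mg\leq N$. By that lemma, Proposition~\ref{prop:segments} and Markov's inequality, the following hold together with probability at least $1-3/N$:
$$
|\Gamma^R|\leq K,\qquad T(\tau)\leq N^4\ \text{ for all }\tau\in\Gamma^R,\qquad Y\leq N(mK)^2W.
$$
Assume that they do. Every compatible WD then has at most $K$ nodes, so only $R(0,\cdot)$ and the entries indexed by $\cU$ are needed. By Proposition~\ref{prop:stages}, Algorithm~\ref{alg:chain} stops after at most $1+4\log_2N$ stages, and at that point $X_G$ avoids $\cB$.

In each stage we begin with the segments of length one, which are the elements of $\cU$ outside $G$. A segment of length at most $2^{j+1}$ is a concatenation of at most two segments of length at most $2^j$. So we repeatedly form all concatenations of pairs, add those which are segments, and remove duplicates. There are $N^{O(1)}$ segments by Proposition~\ref{prop:segments}, so one such step takes $O(\log N)$ time and $N^{O(1)}$ processors. Segments have length at most $mK$, so $O(\log N)$ steps produce all of them, and hence all chains. One MIS computation completes the stage. Each stage thus takes $O(\log^2N)$ time, and the total is $O(\log^3N)$.
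\end{proof}

\end{document}
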